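\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Leaky Forecasts, Many Outcomes,\\ and the Critical Amount of Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster and Hart showed that smooth calibration can be guaranteed even when
the forecasts are leaked, after a waiting time that depends on the number of
possible outcomes. We ask how much smoothing makes the waiting time
independent of that number, and find a \emph{sharp threshold}: for probability
forecasts this is possible, at every accuracy, if and only if the Lipschitz
bound on the smoothing functions is at most $\sqrt{2/3}$. For forecasts in the
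Euclidean unit ball the threshold is $1/\sqrt2$, and beyond it the waiting
time is exponential in the dimension. The threshold comes from combining leaks
with the smooth score. \emph{Weak} calibration, which is equivalent to smooth
calibration in each fixed dimension, can be guaranteed deterministically in
dimension-free time for every Lipschitz bound. When there are \emph{no leaks},
one randomized procedure handles all smoothing functions in dimension-free
time.
\end{abstract}

\tableofcontents

\section{Introduction}

How much smoothing does a leaked forecast need? Suppose that each morning a
forecaster announces, for every item in a catalogue, the probability that it
will be the day's best seller. An opponent reads the announcement and then
picks the best seller. The forecaster cannot be calibrated against such an
opponent. Foster and Hart (2018) showed that he can be \emph{smoothly}
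calibrated: his errors become small once each of them is averaged with the
errors on days with similar forecasts. The amount of averaging is governed by
a Lipschitz bound $L$. All forecasts at distance less than $1/L$ must be given
some weight, and so a smaller $L$ means more smoothing.

For a fixed catalogue every $L$ will do. But the time after which the
guarantee applies grows with the size of the catalogue, and there is no
guarantee for an infinite one. One may hope that this dependence can be
removed. After all, errors are measured in the Euclidean norm, where mistakes
that are spread over many different items average out.

We show that the dependence can be removed if and only if
\[
L\le\sqrt{2/3}.
\]
The number has a simple meaning. Its reciprocal is the distance between the
forecast ``item 1 for sure'' and the forecast ``item 2 or item 3, with equal
chances.'' If the smoothing reaches that far, the forecaster can protect
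himself by never giving an unfamiliar item more than $50\%$. The errors caused
by this caution are spread over many items, and the days on which they occur
carry weight in every smoothed average, so they do no harm. If the smoothing
does not reach that far, the opponent can lead the forecaster through a long
series of nearly sure forecasts, each kept for a shorter and shorter time,
until too few similar days are left to average over.

Two further results locate the source of the threshold. The first concerns
\emph{weak} calibration, where a weighted sum of errors is divided by the
total number of days, and not by the sum of the weights. In a fixed dimension
the weak and smooth notions are equivalent. We show that leaky weak
calibration is dimension-free for \emph{every} $L$, and so the equivalence
breaks down as the dimension grows. The second result is that without leaks
smooth calibration is dimension-free too, for all smoothing functions at once.

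Section \ref{s:model} gives the model and the results. Section \ref{s:weak}
constructs the weakly calibrated procedure on which all our other procedures
are built. Sections \ref{s:below} and \ref{s:above} treat the two sides of the
threshold, and Section \ref{s:noleak} the game without leaks.

\subsection{Literature}

Calibration (Dawid 1982) cannot be guaranteed deterministically (Oakes 1985),
but can be with randomization (Foster and Vohra 1998). Deterministic
procedures for continuous variants are due to Kakade and Foster (2004), Vovk,
Takemura, and Shafer (2005), and Foster and Hart (2018, 2021). The closest
work is Foster and Hart (2018), whose definitions we use.\footnote{In computer
science ``smooth calibration'' usually refers to a version of what is called
weak calibration here; see B{\l}asiok et al.\ (2023), and Ji and Gu (2026) for
the rate with two outcomes.} Their passage from weak to smooth calibration
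(their Proposition 13) has a constant that depends on the dimension, and our
results show that some such dependence is unavoidable. Hazan and Kakade (2012)
prove computational hardness of weak calibration at an accuracy that shrinks
with the dimension. Our lower bounds concern the number of periods at a fixed
accuracy, and need no complexity assumption.

The recent work on high dimensions concerns randomized forecasts whose
realizations are not leaked. Following Peng (2025), Fishelson et al.\ (2025)
obtained dimension-free calibration in the Euclidean ball. Fishelson and Mohri
(2026) improved the rate, and Tang (2026) determined it. We know of no earlier
dimension-free guarantee against all Lipschitz weights for leaked forecasts,
and of no earlier threshold in $L$. Our Theorem \ref{th:noleak} extends
dimension-free randomized calibration from the regular score to all smoothed
scores, though with a much longer waiting time.

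Several tools are borrowed. The growing subspace in Section \ref{s:weak} is
the online principal component method of Karnin and Liberty (2015). Section
\ref{s:noleak} rounds weakly calibrated forecasts at random, as in Kakade and
Foster (2004), and bounds the number of corrections by a squared distance, as
in H\'ebert-Johnson et al.\ (2018). The maps in the Appendix push a fixed
point down a long path, an idea from Benyamini and Sternfeld (1983), Lin and
Sternfeld (1985), and Hirsch, Papadimitriou, and Vavasis (1989). That idea by
itself gives an impossibility in infinite dimension for \emph{some} large $L$
(see the Remark in Section \ref{s:above}); reaching the exact threshold
requires a further argument.

\section{Calibration with Many Outcomes: Model and Results}\label{s:model}

\subsection{The Calibration Game}

Let $C$ be a convex subset of the closed unit ball of a real Hilbert space,
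and let $\emptyset\ne A\subseteq C$. In period $t=1,2,\dots$ the C-player
chooses a forecast $c_t\in C$ and the A-player chooses an action $a_t\in A$.
Both know the past. The choices are simultaneous in the \emph{standard} game;
in the \emph{leaky} game the A-player sees $c_t$ first. A strategy of the
C-player is called a \emph{procedure}. For a deterministic procedure the two
games are the same.

Our two main cases, for $2\le m\le\infty$, are the following (for $m=\infty$
the space is $\ell_2$).
\begin{itemize}
\item The \emph{simplex}: $C=\Delta_m$ is the set of probability vectors on
$m$ outcomes, and $A$ consists of the $m$ coordinate vectors $u_0,u_1,\dots$.
\item The \emph{ball}: $A=C=B_m$ is the closed unit ball of $\mathbb R^m$.
\end{itemize}

\subsection{Smooth and Weak Calibration}

Write $e_t:=a_t-c_t$ for the error, so that $\|e_t\|\le2$. For a \emph{weight}
$w:C\to[0,1]$ put
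\[
E_T(w):=\sum_{s=1}^T w(c_s)e_s,\qquad N_T(w):=\sum_{s=1}^T w(c_s).
\]
A \emph{smoothing function} is a map $\Lambda:C\times C\to[0,1]$ with
$\Lambda(c,c)=1$ for all $c$. We call it $L$-Lipschitz if every
$\Lambda(\cdot,c)$ is $L$-Lipschitz; in that case
\begin{equation}\label{eq:reach}
\Lambda(c',c)\ge1-L\|c'-c\|.
\end{equation}
The smoothed calibration score of Foster and Hart (2018) is
\begin{equation}\label{eq:K}
K_T^\Lambda:=\frac1T\sum_{t=1}^T
\frac{\|E_T(\Lambda(\cdot,c_t))\|}{N_T(\Lambda(\cdot,c_t))}.
\end{equation}
Each of the $T$ ratios is at most $2$. The regular calibration score is the
case $\Lambda(c',c)=\mathbf 1_{c'=c}$.

Let $\varepsilon,L>0$. A deterministic procedure is
\emph{$(\varepsilon,L)$-smoothly calibrated after $T_0$} if
$K_T^\Lambda\le\varepsilon$ for every action sequence, every $T>T_0$, and
every $L$-Lipschitz $\Lambda$. It is \emph{$(\varepsilon,L)$-weakly calibrated
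after $T_0$} if $\|E_T(w)\|\le\varepsilon T$ for every action sequence, every
$T>T_0$, and every $L$-Lipschitz weight $w$.

The \emph{waiting time} $\tau(C;\varepsilon,L)$ is the least integer $T_0\ge1$
after which some deterministic procedure is $(\varepsilon,L)$-smoothly
calibrated. It is $\infty$ if there is no such integer.

We use one result from the calibration literature (Kakade and Foster 2004;
Foster and Hart 2018, Theorem 10):
\begin{quote}
\textbf{(F)} For every finite $M$ and all $\varepsilon,L>0$ there are $T_0$
and a deterministic procedure on $\Delta_M$ that is $(\varepsilon,L)$-weakly
calibrated after $T_0$.
\end{quote}

\subsection{Results}

The first two theorems give the thresholds.

\begin{theorem}\label{th:simplex}
\emph{(a)} If $L\le\sqrt{2/3}$, then
$\sup_{2\le m\le\infty}\tau(\Delta_m;\varepsilon,L)<\infty$ for every
$\varepsilon>0$.

\emph{(b)} If $L>\sqrt{2/3}$, then there is $\varepsilon>0$ such that
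$\tau(\Delta_m;\varepsilon,L)\ge\sqrt m/4$ for all $2\le m\le\infty$.
\end{theorem}

\begin{theorem}\label{th:ball}
\emph{(a)} If $L\le1/\sqrt2$, then
$\sup_{2\le m\le\infty}\tau(B_m;\varepsilon,L)<\infty$ for every
$\varepsilon>0$.

\emph{(b)} If $L>1/\sqrt2$, then there are $\varepsilon,\beta>0$ such that
$\tau(B_m;\varepsilon,L)\ge\exp(\beta m)/6$ for all $2\le m\le\infty$.
\end{theorem}

The next two show that there is no threshold for the weak score, or without
leaks. In both, $T_0$ does not depend on $C$, $A$, or the Hilbert space.

\begin{theorem}\label{th:weak}
For all $\varepsilon,L>0$ there is $T_0$ such that, for every $C$ and $A$,
some deterministic procedure is $(\varepsilon,L)$-weakly calibrated after
$T_0$.
\end{theorem}

\begin{theorem}\label{th:noleak}
For every $\varepsilon>0$ there is $T_0$ such that, for every $C$ and $A$,
some randomized procedure has the following property in the standard game.
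Against every strategy of the A-player, with probability at least
$1-\varepsilon$, we have $K_T^\Lambda\le\varepsilon$ for all $T>T_0$ and all
smoothing functions $\Lambda$, Lipschitz or not.
\end{theorem}

\noindent\textbf{Remarks.} \emph{(a) Randomization.} The lower bounds are
proved for every sequence of forecasts (Proposition \ref{p:lower}). They
therefore apply also to randomized procedures whose forecasts are leaked.

\emph{(b) Gaussian and tent smoothing.} These are the two examples of Foster
and Hart, and in infinite dimension they behave in opposite ways. A Gaussian
smoothing function, however narrow, is Lipschitz and bounded below on the unit
ball by a positive constant. Theorem \ref{th:weak} thus makes its score small
in dimension-free time. The score of a narrow tent function can be kept away
from zero at all dates; see the Remark in Section \ref{s:above}.

\emph{(c) Scope.} The thresholds are exact, but the bounds on the waiting time
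are not optimized, and the upper bounds are very large. The proof of Theorem
\ref{th:simplex}(b) uses the requirement, which is part of Foster and Hart's
definition, that the score be small at \emph{all} dates after $T_0$. We do not
determine the threshold for a score that is computed at a single date known in
advance.

\section{Weak Calibration}\label{s:weak}

In this section we prove Theorem \ref{th:weak}. Only a bounded number of
orthogonal directions can each carry a fixed share of the squared errors. The
procedure detects these directions as they appear and applies (F) to them.
What is left is small in every direction, and so no choice of weights can make
it add up.

\medskip
\begin{proof}[Proof of Theorem \ref{th:weak}]
Put $\theta:=\varepsilon/8$, $k:=\lceil4/\theta^2\rceil$, and
$M:=\lceil(1+2/\theta)^k\rceil$. By (F), fix a procedure $\Pi$ on $\Delta_M$
that is $(\theta/\sqrt M,L\sqrt M)$-weakly calibrated after some $T_1$. Our
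procedure restarts every $n$ periods, with $n$ chosen below. Consider one such
run, with periods numbered $1,\dots,n$, and an $L$-Lipschitz weight $w$.

\emph{(i) The subspace.} We keep a subspace $V$, initially $\{0\}$. Write
$P_V$ for the orthogonal projection onto it. At the end of period $t$ form the
positive semidefinite finite-rank operator
\[
Q:=\sum_{s\le t}(P_{V^\perp}e_s)\otimes(P_{V^\perp}e_s).
\]
As long as $\|Q\|\ge\theta^2n$, add to $V$ a unit eigenvector for the largest
eigenvalue, and recompute $Q$. One period raises $\|Q\|$ by at most $4$, so
$\|Q\|\le\theta^2n+4$ always. The added vectors $y_1,\dots,y_p$ are
orthonormal, and each satisfies $\sum_s\ip{y_i}{e_s}^2\ge\theta^2n$. Since
$\sum_s\|e_s\|^2\le4n$, we have $\dim V\le k$ throughout. The run thus
consists of at most $k+1$ \emph{phases}, in each of which $V$ is constant.

\emph{(ii) The forecasts.} At the start of a phase choose $x_1,\dots,x_M\in C$
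such that every point of $P_V(C)$ is within $\theta$ of some $P_Vx_i$. This is
possible by the usual volume bound in dimension at most $k$. The linear map
$Fq:=\sum_iq_ix_i$ has norm at most $\sqrt M$. Start $\Pi$ afresh. When it
forecasts $q_t$, announce $c_t:=Fq_t$. Then give it as the action a coordinate
vector $b_t$ with $\|P_V(a_t-Fb_t)\|\le\theta$.

We have $P_Ve_t=P_V(a_t-Fb_t)+P_VF(b_t-q_t)$, and $w\circ F$ is
$L\sqrt M$-Lipschitz. So, over a phase of length $n'$,
\begin{equation}\label{eq:phase}
\Big\|\sum_tw(c_t)P_Ve_t\Big\|\le2\theta n'+2\sqrt M\,T_1 ,
\end{equation}
where the last term covers the case $n'\le T_1$.

\emph{(iii) The residuals.} Let $V_s$ be the subspace used in period $s$, and
put $r_s:=P_{V_s^\perp}e_s$ and $R:=\sum_{s\le n}r_s\otimes r_s$. Suppose that
$y_i$ is added at the end of period $t_i$, and take $y$ orthogonal to
$y_1,\dots,y_i$. For $s>t_i$ we have $\ip{y_i}{r_s}=0$. For $s\le t_i$ both
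$y_i$ and $y$ are orthogonal to $V_s$. Hence
\[
\ip{Ry_i}{y}=\sum_{s\le t_i}\ip{y_i}{e_s}\ip{y}{e_s}=0,
\]
because $y_i$ was an eigenvector of $Q$ when it was added. So $R$ is block
diagonal with respect to $y_1,\dots,y_p$ and their orthogonal complement. The
entry at $y_i$ is the eigenvalue with which $y_i$ was added, and the last
block is the final $Q$. Therefore $\|R\|\le\theta^2n+4$, and the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:resid}
\Big\|\sum_{s\le n}w(c_s)r_s\Big\|\le\sqrt{n\|R\|}\le\theta n+2\sqrt n .
\end{equation}

\emph{(iv) Conclusion.} By (\ref{eq:phase}) and (\ref{eq:resid}), a complete
run contributes at most $3\theta n+2\sqrt n+2(k+1)\sqrt M\,T_1$ to
$\|E_T(w)\|$. Choose $n$, depending only on $\varepsilon$ and $L$, so that this
is at most $4\theta n=\varepsilon n/2$. An incomplete run contributes at most
$2n$, and so we can take $T_0:=\lceil4n/\varepsilon\rceil$.
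\end{proof}

\section{Smooth Calibration up to the Threshold}\label{s:below}

We now prove part (a) of Theorems \ref{th:simplex} and \ref{th:ball}. By the
following lemma, it suffices to treat $L$ strictly below the threshold.

\begin{lemma}\label{l:shrink}
For $0<\theta<1$ we have
$\tau(C;\varepsilon+2\theta,L)\le\tau(C;\varepsilon,(1-\theta)L)$.
\end{lemma}

\begin{proof}
Fix $z\in C$, and replace each forecast $c$ by $\psi(c):=(1-\theta)c+\theta z$.
This changes each error by at most $2\theta$. If $\Lambda$ is an $L$-Lipschitz
smoothing function, then $\Lambda(\psi(\cdot),\psi(\cdot))$ is a
$(1-\theta)L$-Lipschitz one.
\end{proof}

\subsection{The Ball}

Here most denominators in (\ref{eq:K}) are large whatever the forecasts are,
by the packing bound of Rankin (1955).

\medskip
\begin{proof}[Proof of Theorem \ref{th:ball}(a)]
Take $d$ with $\sqrt2<d<1/L$. If $p$ points $x_i$ of the unit ball are at
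mutual distances greater than $d$, then
$p(p-1)d^2\le\sum_{i,j}\|x_i-x_j\|^2\le2p^2$, and so $p\le P:=d^2/(d^2-2)$.

Given $\alpha>0$, call $t\le T$ \emph{isolated} if fewer than $\alpha T$
periods $s\le T$ have $\|c_s-c_t\|\le d$. Take a maximal set of isolated
periods whose forecasts are at mutual distances greater than $d$. It has at
most $P$ elements, and the forecast of every isolated period is within $d$ of
one of theirs. So at most $P\alpha T$ periods are isolated. By
(\ref{eq:reach}), every other period has a denominator of at least
$(1-Ld)\alpha T$. A $(\zeta,L)$-weakly calibrated procedure therefore gives
\[
K_T^\Lambda\le2P\alpha+\frac{\zeta}{(1-Ld)\alpha}.
\]
Choose $\alpha$ small, then $\zeta$ small, and apply Theorem \ref{th:weak}.
\end{proof}

\subsection{Doubling Blocks}\label{sus:blocks}

The following bookkeeping is used twice. For $n=1,2,4,\dots$, \emph{block $n$}
consists of the periods $n,\dots,2n-1$. Fix $0<\zeta<1/2$. At a date
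$T\ge1/\zeta$, call block $n$ \emph{recent} if $\zeta T\le n\le T$, and call a
period $s\le T$ recent if its block is. There are at most $1+\log_2(1/\zeta)$
recent blocks, their lengths add up to at most $2T$, and fewer than $2\zeta T$
periods precede them.

Suppose that $q_t$ are the forecasts of a procedure that is
$(\zeta,\ell)$-weakly calibrated after $T_1$, and that $\zeta T>T_1+1$.
Subtracting two partial sums gives
\begin{equation}\label{eq:interval}
\Big\|\sum_{s\in I}w(q_s)(a_s-q_s)\Big\|\le2\zeta T
\end{equation}
for every interval $I$ of recent periods and every $\ell$-Lipschitz weight $w$.

\subsection{The Simplex}

The vertices of the simplex are at distance $\sqrt2$ from one another, so the
packing argument stops at $L=1/\sqrt2$. To go further we modify the weakly
calibrated forecasts. An outcome may receive more than $1/2$ only after it has
been denied this often enough.

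\medskip
\begin{proof}[Proof of Theorem \ref{th:simplex}(a)]
Let $\omega:=1-L\sqrt{3/2}>0$, and fix $0<\alpha<1$ and $0<\zeta<1/2$. Run in
the background a $(\zeta,3)$-weakly calibrated procedure from Theorem
\ref{th:weak}, with forecasts $q_t$.

\emph{(i) The procedure.} Let $J_0$ consist of the first
$\min\{m,\lceil\alpha^{-2}\rceil\}$ outcomes, and let $\bar u$ be the uniform
distribution on $J_0$. For a set of outcomes $J\supseteq J_0$ define
\[
\pi_J(q):=q-\sum_{j\notin J}\big[\ip{q}{u_j}-\tfrac12\big]_+(u_j-\bar u).
\]
At most one term of the sum is nonzero. The vector of its coefficients is a
$1$-Lipschitz function of $q$, and so is their sum, which equals their
maximum. Hence $\pi_J:\Delta_m\to\Delta_m$ is $3$-Lipschitz.

At the start of block $n$ set $J:=J_0$, and set counters $\nu_j:=0$ for all
$j$; write $\nu:=\sum_j\nu_j$. In period $t$ announce $c_t:=\pi_J(q_t)$. If
$q_t$ gives more than $1/2$ to some $j\notin J$, call the period
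\emph{capped} and raise $\nu_j$ by $1$. If after this
\[
\nu_j\ge\alpha^2(\zeta n+\nu),
\]
add $j$ to $J$ for the rest of the block.

\emph{(ii) Few outcomes are added.} Let $S_i$ be $\zeta n$ plus the counters of
the first $i$ outcomes added in block $n$; these counters no longer change.
Then $S_0=\zeta n$, $S_i\ge(1+\alpha^2)S_{i-1}$, and $S_i\le2n$. So at most
$2\alpha^{-2}\ln(2/\zeta)$ outcomes are added in a block. Put
\[
P:=\big(1+\log_2(1/\zeta)\big)\big(2+\alpha^{-2}+2\alpha^{-2}\ln(2/\zeta)\big).
\]
At date $T$, the recent periods split into at most $P$ intervals on which $J$
is constant, and at most $P-1$ outcomes belong to $J$ in some recent period.

\emph{(iii) The numerators.} Let $T$ be so large that (\ref{eq:interval})
applies and $\alpha^2\zeta^2T\ge1$. In a recent block $n$ we always have
$\nu_j\le\alpha^2(\zeta n+\nu)+1\le2\alpha^2(\zeta n+\nu)$. If any period is
capped, then $m>|J_0|$, and so $\|\bar u\|\le\alpha$. Thus, for any weight $w$,
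the sum over the periods $s\le T$ of this block satisfies
\[
\Big\|\sum_sw(c_s)(q_s-c_s)\Big\|
\le\frac12\Big(\sum_j\nu_j^2\Big)^{1/2}+\frac{\alpha\nu}2
\le2\alpha(\zeta n+\nu).
\]
Let $Z$ be the number of recent capped periods, and let $w$ be $L$-Lipschitz.
Write $e_s=(a_s-q_s)+(q_s-c_s)$, and apply (\ref{eq:interval}) to the
$3$-Lipschitz weight $w\circ\pi_J$ on each interval from (ii). Including the
periods that are not recent, we get
\begin{equation}\label{eq:num}
\|E_T(w)\|\le4\zeta T+2P\zeta T+2\alpha(2\zeta T+Z)\le2\alpha Z+10P\zeta T.
\end{equation}

\emph{(iv) The denominators.} Let $D$ be the set of forecasts with no
coordinate above $1/2$. Every $c\in D$ has $\|c\|^2\le1/2$. Inner products in
the simplex are nonnegative, so $D$ has diameter at most $1$, and every point
of $D$ is within $\sqrt{3/2}$ of \emph{every} forecast. The forecast in a
capped period lies in $D$. By (\ref{eq:reach}), all the denominators in
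(\ref{eq:K}) are therefore at least $\omega Z$.

By (ii), the recent forecasts fall into at most $P$ classes: the set $D$, and
sets $\{c:\ip{c}{u_j}>1/2\}$. Each class has diameter at most $1$. With at
most $(\alpha+2\zeta)T$ exceptions, a period $t\le T$ is recent and its class
is used in at least $\alpha T/P$ recent periods. Its denominator is then also
at least $\omega\alpha T/P$.

\emph{(v) Conclusion.} Apply the two bounds on the denominators to the two
terms of (\ref{eq:num}):
\[
K_T^\Lambda\le\frac{2\alpha}\omega+\frac{10P^2\zeta}{\omega\alpha}
+2(\alpha+2\zeta).
\]
For fixed $\alpha$ we have $P^2\zeta\to0$ as $\zeta\to0$. Choose $\alpha$
small and then $\zeta$ small. Neither choice, nor the required size of $T$,
depends on $m$.
\end{proof}

\section{Smooth Calibration beyond the Threshold}\label{s:above}

We treat the two cases together. Put $\rho:=1/2$ for the simplex and $\rho:=1$
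for the ball, and fix $L>1/\sqrt{1+\rho}$. Choose $\delta$ with
$1/L<\delta<\sqrt{1+\rho}$. Then choose $0<\sigma<1$ and
$0<\eta\le\min\{\sigma^2,1/100\}$ so small that
\begin{equation}\label{eq:slack}
(\delta+\sqrt{2\eta})^2\le1+\rho-4\eta-3\sigma.
\end{equation}
Let $u_0,\dots,u_M\in A$ be coordinate vectors in the simplex, and unit vectors
with $|\ip{u_i}{u_j}|\le\eta/4$ for $i\ne j$ in the ball. We call them
\emph{vertices}.

\begin{proposition}\label{p:lower}
There is $\varepsilon>0$, depending only on $L$ and $\rho$, with the following
property. If $T_0\ge1$ is an integer and $M\ge16T_0^2$, then the A-player has
a strategy in the leaky game such that, whatever the forecasts,
$K_T^\Lambda>\varepsilon$ for some $T\in(T_0,8T_0^2]$ and some $L$-Lipschitz
$\Lambda$.
\end{proposition}

The proof has three parts. First, we give the A-player replies that punish
every forecast except those close to one vertex of his choice. Second, we show
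that when the forecasts are spread thinly over many vertices, a small score
forces much smaller errors than weak calibration would. Third, errors this
small compel the forecaster to follow a vertex that moves faster, which
spreads his forecasts more thinly still. Repeating this leads to a
contradiction.

\subsection{Replies}

For $c\in C$ and $0\le j\le M$, put $x_j(c):=\ip{c}{u_j}$ in the simplex and
$x_j(c):=([\ip{c}{u_j}]_+)^2$ in the ball. The Gram matrix of at most three
vertices has its eigenvalues in $[1-\eta/2,1+\eta/2]$. So $x(c)$ belongs to
the convex set
\[
X:=\Big\{x\in[0,1]^{\{0,\dots,M\}}:\ \sum_{j\in S}x_j\le1+\eta
\text{ whenever }|S|\le3\Big\}.
\]
We give $X$ the maximum norm; the map $c\mapsto x(c)$ is then $2$-Lipschitz.
Put
\[
X_i:=\{x\in X:x_i+x_{i+1}\ge1-3\eta\}\qquad(0\le i<M),
\]
and $X_i:=\emptyset$ for $i<0$. On $X_i$ all the other coordinates are at most
$4\eta$, and so each $x$ lies in at most two of these sets. Write
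$\mathbf 1_j$ for the point mass at $j$. The next lemma is proved in the
Appendix.

\begin{lemma}\label{l:maps}
There are maps $f^0,\dots,f^M$ from $X$ to the probability vectors on
$\{0,\dots,M\}$ with the following properties.
\begin{description}
\item[(i)] Every coordinate of $f^k$ is Lipschitz, with a constant that
depends only on $\eta$.
\item[(ii)] The support $S$ of $f^k(x)$ has at most three elements, and
$\sum_{j\in S}x_j\le\max\{1-\eta,x_k\}$.
\item[(iii)] $f^k(x)=\mathbf 1_0$ if $k=0$ or $x\notin\bigcup_iX_i$.
\item[(iv)] $f^{k+1}-f^k$ vanishes outside $X_{k-2}\cup X_{k-1}\cup X_k$, and
at most seven of its coordinates are not identically zero.
\end{description}
\end{lemma}

Define $\varphi^k(c):=\sum_jf^k_j(x(c))u_j$. A \emph{$k$-reply} to $c$ is an
action that maximizes $\ip{\varphi^k(c)}{a}$ over $a\in A$. Say that $c$ is
\emph{near $u_k$} if $x_k(c)>1-\eta$. In that case $\|c-u_k\|\le\sqrt{2\eta}$,
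and $c$ is near no other vertex. Put $\kappa:=\eta/8$.

\begin{lemma}\label{l:gap}
If $a$ is a $k$-reply to $c$, then $\ip{\varphi^k(c)}{a-c}\ge0$. If moreover
$c$ is not near $u_k$, then $\ip{\varphi^k(c)}{a-c}\ge\kappa$.
\end{lemma}

\begin{proof}
The first claim holds because $c$ is in the closed convex hull of $A$. For the
second, put $f:=f^k(x(c))$ and use Lemma \ref{l:maps}(ii). In the simplex,
$\ip{\varphi^k(c)}a=\max_jf_j\ge1/3$ and
$\ip{\varphi^k(c)}c\le(1-\eta)\max_jf_j$. In the ball,
$\ip{\varphi^k(c)}a=\|\varphi^k(c)\|\ge\|f\|\sqrt{1-\eta/2}$ and
$\ip{\varphi^k(c)}c\le\|f\|\sqrt{1-\eta}$. The difference is then at least
$\|f\|\eta/4$, where $\|f\|\ge1/\sqrt3$.
\end{proof}

If $x(c)\in X_i$, then $\|c\|^2\ge\rho-4\eta$. Indeed,
$\|c\|^2\ge(1-3\eta)^2/2$ in the simplex, and $\|c\|^2\ge(1-3\eta)/(1+\eta)$
in the ball. Consider the weight
\[
v(c):=\min\big\{1,\ [\rho-4\eta-\|c\|^2]_+/\sigma\big\}.
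\]
If $v(c)>0$, then $x(c)$ lies in no $X_i$. So $c$ is not near $u_0$, and
$\varphi^k(c)=\varphi^0(c)=u_0$ for all $k$. By Lemma \ref{l:gap} with $k=0$,
in any play where every action is a $k$-reply for some $k$ we have
\begin{equation}\label{eq:inner}
\|E_T(v)\|\ge\ip{u_0}{E_T(v)}\ge\kappa N_T(v).
\end{equation}

Fix $\ell$, depending only on $\eta$ and $\sigma$, that is a Lipschitz bound
for $v$ and for all the functions $c\mapsto f_j^{k+1}(x(c))-f_j^k(x(c))$.

\subsection{Thinly Spread Forecasts}

Call a play \emph{$h$-spread at $T$} if there is a set of at least $T/8$
periods $t\le T$, each with a forecast near some vertex, and with at most $h$
of these periods for any one vertex.

\begin{lemma}\label{l:spread}
There are $\gamma,\varepsilon_1>0$, depending only on $L$ and $\rho$, with the
following property. Suppose that every action is a $k$-reply for some $k$, and
that $K_T^\Lambda\le\varepsilon\le\varepsilon_1$ for all $L$-Lipschitz
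$\Lambda$. If the play is $h$-spread at $T$, or if $T\le2h$, then every
$\ell$-Lipschitz weight $w$ satisfies
\begin{equation}\label{eq:strong}
\|E_T(w)\|\le\gamma\varepsilon\,(h+N_T(w)).
\end{equation}
\end{lemma}

\begin{proof}
\emph{(i) Recovering a weight from two smoothing functions.} Put
$\lambda:=\min\{1/2,\ 1/(2\delta\ell),\ (L-1/\delta)/\ell\}$, and
\begin{align*}
\Lambda_0(c',c)&:=[1-\|c'-c\|/\delta]_+,\\
\Lambda_1(c',c)&:=(1-\lambda w(c))\Lambda_0(c',c)+\lambda w(c').
\end{align*}
Both are nonnegative, $L$-Lipschitz, and equal to $1$ at $c'=c$. Also
$\Lambda_1\le1$. This is clear when $r:=\|c'-c\|>\delta$, and for $r\le\delta$
\[
\Lambda_1(c',c)\le1-r\big((1-\lambda w(c))/\delta-\lambda\ell\big)\le1 .
\]
Thus $K_T^{\Lambda_0}+K_T^{\Lambda_1}\le2\varepsilon$.

Put $W_t:=N_T(\Lambda_0(\cdot,c_t))$, and suppose that $W_t\le H$ for at least
$T/16$ periods $t\le T$. For one of them, the ratio in (\ref{eq:K}) is at most
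$32\varepsilon$ for both $\Lambda_0$ and $\Lambda_1$. Since
\[
\lambda E_T(w)=E_T(\Lambda_1(\cdot,c_t))
-(1-\lambda w(c_t))E_T(\Lambda_0(\cdot,c_t)),
\]
it follows that
\begin{equation}\label{eq:H}
\|E_T(w)\|\le\frac{64\varepsilon}\lambda\,(H+N_T(w)).
\end{equation}
When $T\le2h$ we can take $H=2h$.

\emph{(ii) Many denominators are small.} Now let the play be $h$-spread, with
set of periods $S$. For $t\in S$ let $c_t$ be near $u_{k(t)}$. Let $\mu_k$ be
the number of $s\le T$ with $\ip{c_s}{u_k}\ge\sigma$.

If $t\in S$ and $\|c_s-c_t\|<\delta$, then (\ref{eq:slack}) gives
\[
\|c_s\|^2+1-2\ip{c_s}{u_{k(t)}}=\|c_s-u_{k(t)}\|^2\le1+\rho-4\eta-3\sigma .
\]
So either $\ip{c_s}{u_{k(t)}}\ge\sigma$ or $v(c_s)=1$. Hence
$W_t\le\mu_{k(t)}+N_T(v)$.

If a forecast has inner product at least $\sigma$ with $p$ vertices, then the
norm of their sum gives $p^2\sigma^2\le p+p^2\eta/4$, and so $p\le2/\sigma^2$.
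Therefore
\[
\sum_{t\in S}\mu_{k(t)}\le h\sum_k\mu_k\le\frac{2hT}{\sigma^2}
\le\frac{16h}{\sigma^2}|S|.
\]
At least half of the periods in $S$ thus have $\mu_{k(t)}\le32h/\sigma^2$, and
(\ref{eq:H}) holds with $H=32h/\sigma^2+N_T(v)$.

\emph{(iii) Bounding $N_T(v)$.} Apply (\ref{eq:H}) to $v$ itself, and use
(\ref{eq:inner}):
\[
\kappa N_T(v)\le\frac{64\varepsilon}\lambda
\Big(\frac{32h}{\sigma^2}+2N_T(v)\Big).
\]
For $\varepsilon_1$ small enough this implies $N_T(v)\le h$. So in both cases
$H\le33h/\sigma^2$, and (\ref{eq:strong}) holds with
$\gamma:=64\cdot33/(\lambda\sigma^2)$.
\end{proof}

\subsection{Moving the Vertex}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Take $0<\varepsilon\le\varepsilon_1$ with $(2+224\gamma)\varepsilon\le\kappa/4$.
Let $n=2^r$ satisfy $T_0<n\le2T_0$. For $0\le i\le r+1$ put
\[
n_i:=2^in,\qquad h_i:=\lfloor n/2^i\rfloor .
\]
Thus $h_{r+1}=0$ and $n_{r+1}=2n^2\le8T_0^2$. For $i\ge1$, \emph{epoch $i$}
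consists of the periods in $(n_{i-1},n_i]$.

\emph{(i) The strategy.} The A-player keeps an index $k$, which is $0$ in the
first $n$ periods. In each period he sees $c_t$, possibly raises $k$, and
plays a $k$-reply; let $k_t$ be the index used. Call period $t$ \emph{free} if
$c_t$ is near $u_{k_t}$. In epoch $i$ he raises $k$ by $1$ exactly when $c_t$
is near $u_k$ and this epoch already has $h_i$ free periods with index $k$.

A period in which $k$ is raised is not free. So epoch $i$ has at most $h_i$
free periods for each vertex. Each raise accounts for $h_i+1$ periods of the
epoch, so the epoch has at most $n_{i-1}/(h_i+1)\le4^i/2$ raises. Hence
$k\le4^i$ until the end of epoch $i$. In particular $k\le4n^2\le M$
throughout, and the strategy is well defined up to period $n_{r+1}$.

Suppose that in some play $K_T^\Lambda\le\varepsilon$ for all
$T\in[n,n_{r+1}]$ and all $L$-Lipschitz $\Lambda$. We show by induction on
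$i=1,\dots,r+1$ that
\begin{equation}\label{eq:claim}
\text{at least half of the periods of epoch $i$ are free.}
\end{equation}
This is a contradiction, because epoch $r+1$ has no free periods.

\emph{(ii) The error bound in epoch $i$.} Let $T\in[n_{i-1},n_i]$. If $i=1$,
then $T\le2h_0$. If $i>1$, then by induction epoch $i-1$ has at least
$n_i/8\ge T/8$ free periods, and so the play is $h_{i-1}$-spread at $T$. In
both cases (\ref{eq:strong}) holds with $h=h_{i-1}$.

Put $D_k(T):=\sum_{s\le T}\ip{\varphi^{k+1}(c_s)-\varphi^k(c_s)}{e_s}$. Let
$\nu_k$ be the number of $s\le n_i$ with
$x(c_s)\in X_{k-2}\cup X_{k-1}\cup X_k$; then $\sum_k\nu_k\le6n_i$. Split each
nonzero coordinate of $f^{k+1}-f^k$ into its positive and negative parts. By
Lemma \ref{l:maps}(iv), this gives at most $14$ weights $w$, each
$\ell$-Lipschitz and with $N_T(w)\le\nu_k$. So (\ref{eq:strong}) yields
\begin{equation}\label{eq:D}
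|D_k(T)|\le14\gamma\varepsilon\,(h_{i-1}+\nu_k)\qquad
\text{for all }T\in[n_{i-1},n_i].
\end{equation}

\emph{(iii) Most periods are free.} Let $Y$ be the number of periods of epoch
$i$ that are not free. By Lemma \ref{l:gap}, with $t$ ranging over the epoch,
\[
\kappa Y\le\sum_t\ip{\varphi^{k_t}(c_t)}{e_t}
=\sum_t\ip{u_0}{e_t}
+\sum_{k<4^i}\ \sum_{t:\,k_t>k}\ip{\varphi^{k+1}(c_t)-\varphi^k(c_t)}{e_t}.
\]
The first sum on the right is at most $2\varepsilon n_i$ (take
$\Lambda\equiv1$ at dates $n_{i-1}$ and $n_i$). Since $k_t$ is nondecreasing,
each inner sum equals $D_k(n_i)-D_k(T)$ for some $T\in[n_{i-1},n_i]$. Using
(\ref{eq:D}) and $4^ih_{i-1}=2n_i$, we get
\[
\kappa Y\le2\varepsilon n_i+28\gamma\varepsilon\,(4^ih_{i-1}+6n_i)
=(2+224\gamma)\varepsilon n_i\le\kappa n_i/4 .
\]
The epoch has $n_i/2$ periods, and so (\ref{eq:claim}) follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:simplex}(b) and \ref{th:ball}(b)]
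If $\tau:=\tau(C;\varepsilon,L)$ is finite, then Proposition \ref{p:lower}
gives $M+1\le16\tau^2$. For $m=\infty$ the number $M$ is arbitrary, so
$\tau=\infty$. Let $m$ be finite. In $\Delta_m$ take $M+1=m$. In $B_m$, two
independent uniform vectors in $\{\pm1/\sqrt m\}^m$ have an inner product
above $\eta/4$ in absolute value with probability at most
$2\exp(-m\eta^2/32)$, by Hoeffding's inequality. A union bound shows that we
can take $M+1=\lfloor\exp(m\eta^2/64)\rfloor$, which gives the claim with
$\beta:=\eta^2/128$.
\end{proof}

\noindent\textbf{Remark.} For $m=\infty$, one narrow tent function already
defeats every procedure. Take $\eta=1/100$, and let $u_0,u_1,\dots$ be the
coordinate vectors. The map $f^k$ constructed in the Appendix depends only on
$x_0,\dots,x_k$, so $\varphi^k$ is defined for all $k$. By Lemma
\ref{l:maps}, $\varphi^k(c)$ is eventually constant in $k$ for each $c$, and
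the limit $\varphi$ is Lipschitz with $\|\varphi\|\le1$. Let the A-player
maximize $\ip{\varphi(c_s)}{a}$ in every period. Then
$\ip{\varphi(c_s)}{e_s}\ge\kappa$ by Lemma \ref{l:gap}. Hence there is an
absolute $\delta_0>0$ such that $\ip{\varphi(c_t)}{e_s}\ge\kappa/2$ whenever
$\|c_s-c_t\|\le\delta_0$. Every $\Lambda$ that vanishes beyond distance
$\delta_0$ therefore has $K_T^\Lambda\ge\kappa/2$ for all $T$. The same
$\varphi$ shows that Theorem \ref{th:weak} does not extend from scalar weights
to vector-valued Lipschitz tests.

\section{Forecasts That Are Not Leaked}\label{s:noleak}

It remains to prove Theorem \ref{th:noleak}. A small regular score does not
suffice here: a small fraction of badly calibrated periods can dominate the
smoothed averages at all the other forecasts, if those are rarely repeated and
far apart. We therefore control the error at every forecast separately, while
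using only a few different forecasts.

\medskip
\begin{proof}[Proof of Theorem \ref{th:noleak}]
Fix $0<\alpha<1$ and $0<\zeta<1/2$, and use the blocks of Section
\ref{sus:blocks}. Put
\[
d:=1+\frac{\ln(1/\zeta)}{\ln(1+\alpha^2/2)},\qquad
P_0:=(d+1)^{1+4/\alpha^2},\qquad P:=P_0\big(1+\log_2(1/\zeta)\big).
\]
Run in the background a $(\zeta,P_0/\alpha)$-weakly calibrated procedure from
Theorem \ref{th:weak}, with forecasts $q_t$. In the blocks with
$\alpha^2\zeta n<1$ announce a fixed point of $C$.

\emph{(i) The procedure.} In every other block $n$ we grow a tree, starting
from a root labeled by any point of $C$. Each node $i$ has a label $z_i\in C$,
and each edge has a unit vector $g$. In period $t$ draw $U_t$ uniformly from
$[\alpha,2\alpha]$, and walk down from the root. From node $i$ take the oldest
outgoing edge with $\ip{q_t-z_i}{g}\ge U_t$. If there is none, stop and
announce $c_t:=z_i$.

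Let $\nu_i$ be the number of walks that have stopped at $i$, and let $G_i$ be
the sum of $q_t-z_i$ over them. Define checkpoints by
$b_0:=\lceil\zeta n\rceil$ and $b_{j+1}:=b_j+\lfloor\alpha^2b_j\rfloor$. When
$\nu_i$ reaches a checkpoint and $\|G_i\|\ge\alpha\nu_i$, give $i$ a new child,
with edge vector $g:=G_i/\|G_i\|$ and label $z_i+\alpha g$. This label is in
$C$, as it lies between $z_i$ and the average $z_i+G_i/\nu_i$ of points $q_t$.

\emph{(ii) The tree is small.} A node has at most $d$ children. Each step of a
walk lowers $\|q_t-z_i\|^2$ by at least $\alpha^2$, so a walk has at most
$4/\alpha^2$ steps. Children are created only where a walk stops, and so the
tree has at most $P_0$ nodes.

\emph{(iii) The rounding errors.} We claim that
$\|G_i\|\le R_j:=3\alpha b_j+2b_0$ when $\nu_i=b_j$. This is clear for $j=0$.
Assume it for $j$, and put $b:=b_{j+1}-b_j\le\alpha^2b_j$. If no child is
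created at $b_j$, then at the next checkpoint
$\|G_i\|\le\alpha b_j+2b\le R_{j+1}$. If a child is created, with edge vector
$g$, then every later walk that stops at $i$ has $\ip{q_t-z_i}g\le2\alpha$. At
the next checkpoint we then have, since $4b\le2\alpha R_j$,
\[
\|G_i\|^2\le R_j^2+4\alpha R_jb+4b^2\le(R_j+3\alpha b)^2=R_{j+1}^2 .
\]
This proves the claim. Between checkpoints $\|G_i\|$ grows by at most
$2\alpha^2\nu_i$, and so at all times
\begin{equation}\label{eq:G}
\|G_i\|\le5\alpha\nu_i+4\zeta n .
\end{equation}

\emph{(iv) The remaining errors.} For a given tree, the walks for $q$ and $q'$
differ only if $U_t$ lies between $\ip{q-z_i}g$ and $\ip{q'-z_i}g$ for some
edge. So the probability of stopping at a given node is a
$(P_0/\alpha)$-Lipschitz function of $q$.

Number the nodes of a block in order of creation. Let $I_{it}$ be the
indicator of stopping at node $i$ in period $t$, and let $p_{it}$ be its
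conditional expectation given the past. In the standard game $U_t$ is
independent of $a_t$ given the past. Hence the partial sums of
$(I_{it}-p_{it})(a_t-q_t)$ over block $n$ form a martingale, with increments of
norm at most $2$. By Doob's inequality, its norm exceeds $\zeta n$ at some time
with probability at most $4/(\zeta^2n)$. So, with probability at least
$1-8P_0/(\zeta^3T_0)$, this happens for no node of any block $n\ge\zeta T_0$.
Assume this event from now on.

Let $T>T_0$, with $T_0$ so large that (\ref{eq:interval}) applies and
$\alpha^2\zeta^2T_0\ge1$. A block splits into at most $P_0$ intervals on which
the tree is constant. So, for a node $i$ of a recent block,
(\ref{eq:interval}) gives $\|\sum_{t\le T}p_{it}(a_t-q_t)\|\le2P_0\zeta T$.
Adding the martingale and (\ref{eq:G}) yields
\[
\Big\|\sum_{t\le T}I_{it}e_t\Big\|\le5\alpha\nu_i+7P_0\zeta T .
\]

\emph{(v) Conclusion.} The recent blocks have at most $P$ nodes in all. Hence
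every weight $w$, continuous or not, satisfies
$\|E_T(w)\|\le5\alpha N_T(w)+11P^2\zeta T$. With at most $(\alpha+2\zeta)T$
exceptions, a period is recent and its node has $\nu_i\ge\alpha T/P$. Its
denominator in (\ref{eq:K}) is then at least $\alpha T/P$, because
$\Lambda(c,c)=1$. Therefore
\[
K_T^\Lambda\le5\alpha+\frac{11P^3\zeta}\alpha+2(\alpha+2\zeta)
\]
for all $\Lambda$. For fixed $\alpha$, $P$ grows like a power of
$\ln(1/\zeta)$ as $\zeta\to0$. Choose $\alpha$ small, then $\zeta$ small, and
then $T_0$ large.
\end{proof}

\appendix
\section{Appendix}

We construct the maps of Lemma \ref{l:maps}. Consider the path
$\mathbf 1_0,\mathbf 1_1,\dots,\mathbf 1_k$. Very close to the path, $f^k$
points two steps ahead. A little farther out it slides to two steps behind,
and still farther out it fades to $\mathbf 1_0$.

\medskip
\begin{proof}[Proof of Lemma \ref{l:maps}]
For $x\in\bigcup_iX_i$ put $\hat x_j:=[x_j-4\eta]_+$, and define the
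\emph{position} $s(x):=\sum_jj\hat x_j/\sum_j\hat x_j$. On $X_i$ only
$\hat x_i$ and $\hat x_{i+1}$ can be nonzero, and their sum is at least
$1-11\eta>1/2$. So $s=i+\hat x_{i+1}/(\hat x_i+\hat x_{i+1})\in[i,i+1]$ there.
Thus $s$ is $2$-Lipschitz on $X_i$, and
\begin{equation}\label{eq:far}
|j-s(x)|\ge1\quad\text{implies}\quad x_j\le4\eta .
\end{equation}

Put $f^0\equiv\mathbf 1_0$, and let $k\ge1$. Let $g^k(r)$ interpolate linearly
between the values $g^k(j)=\mathbf 1_j$ for $j=0,\dots,k$, and let it be
constant for $r\le0$ and for $r\ge k$. Put
$y=y^k(x):=1-\max_{0\le i<k}(x_i+x_{i+1})$. If $y\le3\eta$, then $x\in X_i$ for
some $i<k$, so $s=s(x)$ is defined and lies in $[0,k]$. Define
\[
f^k(x):=
\begin{cases}
g^k(s+2), & y\le\eta,\\
g^k(s+6-4y/\eta), & \eta\le y\le2\eta,\\
(3-y/\eta)\,g^k(s-2)+(y/\eta-2)\,\mathbf 1_0, & 2\eta\le y\le3\eta,\\
\mathbf 1_0, & y\ge3\eta .
\end{cases}
\]
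The formulas agree where their ranges meet. Property (iii) is immediate, and
the support has at most three elements.

\emph{Property (i).} On each $X_i$ with $i<k$, every coordinate of $f^k$ is an
$\mathrm O(1/\eta)$-Lipschitz function of $(s,y)$, and $s$ and $y$ are
$2$-Lipschitz there. On $\{y\ge3\eta\}$ it is constant. These finitely many
closed sets cover the convex set $X$, so the same bound holds on all of $X$.

\emph{Property (ii).} Let $S$ be the support. If $y\ge\eta$ and
$S\subseteq\{i,i+1\}$ for some $i<k$, then $\sum_{j\in S}x_j\le1-y\le1-\eta$.
This covers the second and fourth cases, and the third when $s\le3$. In the
third case with $s>3$, every $j\in S$ has $j<s-1$. In the first case with
$s+2\le k$, every $j\in S$ has $j>s+1$. In both, (\ref{eq:far}) gives
$\sum_{j\in S}x_j\le12\eta\le1-\eta$. In the first case with $s+2>k$ we have
$S=\{k\}$.

\emph{Property (iv).} Let $x\notin X_{k-2}\cup X_{k-1}\cup X_k$. If $x$ lies in
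no $X_i$ with $i\le k$, then $f^{k+1}(x)=f^k(x)=\mathbf 1_0$. Otherwise
$x\in X_i$ for some $i\le k-3$. Then $y^{k+1}(x)=y^k(x)$ and $s+2\le k$, and
again $f^{k+1}(x)=f^k(x)$. Finally, on $X_{k-2}\cup X_{k-1}\cup X_k$ we have
$s\ge k-2$, and so both supports are contained in $\{0\}\cup\{k-4,\dots,k+1\}$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Benyamini, Y. and Y. Sternfeld (1983), ``Spheres in Infinite-Dimensional
Normed Spaces Are Lipschitz Contractible,'' \emph{Proceedings of the American
Mathematical Society} 88, 439--445.
\item B{\l}asiok, J., P. Gopalan, L. Hu, and P. Nakkiran (2023), ``A Unifying
Theory of Distance from Calibration,'' \emph{STOC}, 1727--1740.
\item Dawid, A. P. (1982), ``The Well-Calibrated Bayesian,'' \emph{Journal of
the American Statistical Association} 77, 605--610.
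\item Fishelson, M., N. Golowich, M. Mohri, and J. Schneider (2025),
``High-Dimensional Calibration from Swap Regret,'' arXiv:2505.21460.
\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online Calibration
from Harmonic Weights,'' arXiv:2610.07740.
\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts,
Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109,
271--293; arXiv:2210.07152.
\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,''
\emph{Journal of Political Economy} 129, 3447--3490.
\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.
\item Hazan, E. and S. M. Kakade (2012), ``(Weak) Calibration Is
Computationally Hard,'' \emph{COLT}; arXiv:1202.4478.
\item H\'ebert-Johnson, \'U., M. P. Kim, O. Reingold, and G. N. Rothblum
(2018), ``Multicalibration: Calibration for the (Computationally-Identifiable)
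Masses,'' \emph{ICML}.
\item Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis (1989),
``Exponential Lower Bounds for Finding Brouwer Fixed Points,'' \emph{Journal
of Complexity} 5, 379--416.
\item Ji, K. and Q. Gu (2026), ``A Matching Lower Bound for Online Smooth
Calibration,'' arXiv:2611.16097.
\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and
Nash Equilibrium,'' \emph{COLT}.
\item Karnin, Z. and E. Liberty (2015), ``Online PCA with Spectral Bounds,''
\emph{COLT}.
\item Lin, P. K. and Y. Sternfeld (1985), ``Convex Sets with the Lipschitz
Fixed Point Property Are Compact,'' \emph{Proceedings of the American
Mathematical Society} 93, 633--639.
\item Oakes, D. (1985), ``Self-Calibrating Priors Do Not Exist,''
\emph{Journal of the American Statistical Association} 80, 339.
\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial
Time,'' arXiv preprint.
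\item Rankin, R. A. (1955), ``On Packings of Spheres in Hilbert Space,''
\emph{Proceedings of the Glasgow Mathematical Association} 2, 145--146.
\item Tang, J. (2026), ``Sharp Bounds for High-Dimensional Online
Calibration,'' arXiv:2612.46695.
\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,''
\emph{AISTATS}.
\end{list}

\end{document}
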